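# Fixed points and strong convergence for uniformly continuous asymptotic pseudocontractions on bounded closed convex sets in uniformly convex or uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou asked for Banach space versions of his results on asymptotic pseudocontractions. Wang and Xia gave one under strong conditions on the duality mapping, assuming that a fixed point exists. Let $T$ be a uniformly continuous asymptotically pseudocontractive self-mapping of a nonempty bounded closed convex set. We prove that $T$ has a fixed point if the space is either uniformly convex or uniformly smooth. In the first case, $I-T$ is demiclosed at zero and a projection method based on convex hulls converges strongly. In the second case, we obtain strong convergence by a method that uses finitely many evaluations of $T$ at each stage. If the iterates of $T$ are uniformly equicontinuous, a fixed point exists in every space with the super fixed point property for nonexpansive mappings.

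**MSC:** 47H10; 47H09; 47J25; 46B08.

**Keywords:** asymptotic pseudocontraction, demiclosedness principle, strong convergence, generalized projection, ultrapower

## 1 Introduction

Zhou [1] raised the problem of carrying his theory of asymptotic pseudocontractions beyond Hilbert spaces, and Wang and Xia [2] gave a partial answer. The present article has two aims.

- To prove the existence of fixed points, which their convergence theorems assume.
- To obtain strong convergence from uniform convexity alone, and from uniform smoothness alone, for uniformly continuous mappings on bounded closed convex sets.

Goebel and Kirk [3] showed that an asymptotically nonexpansive self-mapping of a bounded closed convex set in a uniformly convex space has a fixed point. Building on Kirk, Martinez Yañez and Shin [4], Wiśnicki extended this as follows.

**Theorem 1.1** [5] *If a Banach space has the super fixed point property for nonexpansive mappings, then every asymptotically nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point.*

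Much less is known for the larger class of asymptotic pseudocontractions, introduced by Schu [6]. Zhou's existence theorem concerns Hilbert spaces and requires both a uniform Lipschitz condition and uniform asymptotic regularity. The convergence theorem of Wang and Xia is the following.

**Theorem 1.2** [2] *Suppose that $E$ is uniformly convex and uniformly smooth, and that its duality mapping $J$ is weakly sequentially continuous and convex. Suppose that $C\subset E$ is bounded, closed and convex, and that $T:C\to C$ is a convex, uniformly Lipschitzian asymptotic pseudocontraction with $F(T)\neq\emptyset$. Then the hybrid sequence of [2], started at $x\in C$, converges strongly to the generalized projection of $x$ onto $F(T)$.*

Wang and Quan [7] carried this method over to total asymptotically pseudocontractive semigroups. The conditions on $J$ in Theorem 1.2 are severe. Weak sequential continuity excludes $L^p[0,1]$ for $p\ne2$. If convexity of $J$ means that $z\mapsto\langle v,Jz\rangle$ is convex for every $v$, then replacing $v$ by $-v$ shows that $J$ is linear, so $E$ is a Hilbert space.

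Without such conditions, Matsushita and Takahashi [8] obtained a hybrid method for nonexpansive mappings in uniformly convex smooth spaces. Dehghan [9] extended it to asymptotically nonexpansive mappings. For that class, Lim and Xu [10] proved convergence of an implicit scheme in uniformly smooth spaces, assuming $x_n-Tx_n\to0$. Related implicit schemes are studied in [11, 12].

For a uniformly continuous asymptotic pseudocontraction of a bounded closed convex set, we prove the following.

1. The demiclosedness principle holds in every uniformly convex space (Theorem 3.1).
2. A fixed point exists in every uniformly convex and every uniformly smooth space. Theorem 1.1 also holds for these mappings when their iterates are uniformly equicontinuous (Theorem 3.2). To our knowledge, existence is new even for uniformly Lipschitzian mappings in Hilbert spaces.
3. A hybrid method with the convex hulls of [8] reaches the limit in Theorem 1.2 in every uniformly convex smooth space. Its metric projection version needs no smoothness (Theorem 3.3).
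4. In every uniformly smooth space, a method without projections converges strongly to a fixed point (Theorem 3.4).

## 2 Preliminaries

Throughout, $E$ is a real Banach space with normalized duality mapping $J$, and $C\subset E$ is a bounded closed convex set of diameter $D>0$. We write $F(V)$ for the fixed point set of a mapping $V$.

**Definition 2.1** *A mapping $T:C\to C$ is an asymptotic pseudocontraction if there are $k_n\ge1$ with $k_n\to1$ such that, for all $x,y\in C$ and $n\geq1$, some $j\in J(x-y)$ satisfies*
$$\langle T^nx-T^ny,j\rangle\le k_n\|x-y\|^2 .$$

From now on $T$ is a continuous asymptotic pseudocontraction. A *modulus* is a continuous nondecreasing function $\omega$ with $\omega(0)=0$. The iterates of $T$ are *uniformly equicontinuous* if one modulus satisfies $\|T^nx-T^ny\|\le\omega(\|x-y\|)$ for all $n,x,y$. The case $\omega(s)=Ls$ is the uniform Lipschitz condition.

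Put $F_\eta=\{p\in C:\|p-Tp\|\le\eta\}$. If $T$ is uniformly continuous, the estimate $\|p-T^mp\|\le\sum_{i<m}\|T^ip-T^i(Tp)\|$ gives, for each fixed $m$,
$$\sup_{p\in F_\eta}\|p-T^mp\|\to0\qquad(\eta\downarrow0), \tag{1}$$
where an empty supremum is read as $0$.

**Definition 2.2** *A space has the fixed point property (FPP) if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point. It has the super-FPP if every Banach space finitely representable in it has the FPP.*

*We say that $E$ satisfies (U) if there is $\kappa\in(0,1)$ such that, for all unit vectors $\xi,\zeta\in E$ and $f\in E^*$,*
$$\|\xi+\zeta\|\ge2-\kappa\ \text{ and }\ f(\xi)\ge1-\kappa\quad\Longrightarrow\quad f(\zeta)\ge\kappa .$$

Condition (U) is modelled on Gao's modulus of U-convexity [13].

**Lemma 2.1** *Uniformly convex spaces and uniformly smooth spaces satisfy (U), and (U) implies the super-FPP.*

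*Proof.* Let $\xi,\zeta,f$ satisfy the premises, with $\kappa\le1/4$ small. If $E$ is uniformly convex, then $\|\xi-\zeta\|\le1/2$. If $E$ is uniformly smooth, take a unit functional $g$ norming $\xi+\zeta$. Then $g(\xi),g(\zeta)\ge1-\kappa$ and $\|f+g\|\ge2-2\kappa$, so $\|f-g\|\le1/2$ by uniform convexity of $E^*$. In both cases $f(\zeta)\ge1/2-\kappa\ge\kappa$.

Under (U), unit vectors cannot satisfy $\|\xi\pm\zeta\|\ge2-\kappa$ for both signs. Indeed, a functional norming $\xi-\zeta$ would have $f(\xi)\ge1-\kappa$ and $f(\zeta)<0$. So $E$ is uniformly nonsquare. This property passes to finitely representable spaces, and uniformly nonsquare spaces have the FPP [14]. ∎

**Lemma 2.2** [15] *Let $V:C\to C$ be continuous and $\theta<1$. Suppose that for all $x,y\in C$ some $j\in J(x-y)$ satisfies $\langle Vx-Vy,j\rangle\le\theta\|x-y\|^2$. Then $V$ has a unique fixed point.*

Fix $c_0\in C$, and put
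$$S_nx=k_n^{-1}T^nx+(1-k_n^{-1})c_0,\qquad \delta_n=(k_n-1)D.$$
Then $S_n:C\to C$ is continuous, $\|S_nx-T^nx\|\le\delta_n\to0$, and
$$\langle S_nx-S_ny,j\rangle\le\|x-y\|^2\quad\text{for some }j\in J(x-y). \tag{2}$$
For $0<t\le1/2$ and $x\in C$, Lemma 2.2 gives a unique $y=R_{n,t}x\in C$ with $y=(1-t)x+tS_ny$. Write $R_n=R_{n,1/2}$.

**Lemma 2.3** *Each $R_{n,t}$ is nonexpansive, and*
$$\|R_{n,t}x-x\|\le\|S_nx-x\|,\qquad R_nx-S_nR_nx=x-R_nx .$$

*Proof.* Let $y=R_{n,t}x$ and $y'=R_{n,t}x'$. Pair the identities
$$y-y'=(1-t)(x-x')+t(S_ny-S_ny'),\qquad y-x=t(S_ny-S_nx)+t(S_nx-x)$$
with the functionals given by (2). This yields $\|y-y'\|\le\|x-x'\|$ and $(1-t)\|y-x\|\le t\|S_nx-x\|$. The last assertion restates the definition of $R_n$. ∎

The next lemma is Bruck's convex approximation theorem.

**Lemma 2.4** [16] *If $E$ is uniformly convex, then for each $\varepsilon>0$ there is $\delta>0$ such that every nonexpansive $V:C\to C$ satisfies*
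$$\overline{\operatorname{co}}\{z\in C:\|z-Vz\|\le\delta\}\subset\{z\in C:\|z-Vz\|\le\varepsilon\}.$$

**Definition 2.3** *For a family $\mathcal G$ of self-mappings of a closed convex set, put $\mathcal W_0(\mathcal G)=\{I\}$ and*
$$\mathcal W_{d+1}(\mathcal G)=\{\tfrac12(W+W'):W,W'\in\mathcal W_d(\mathcal G)\}\cup\{GW:G\in\mathcal G,\ W\in\mathcal W_d(\mathcal G)\}.$$
*The members of these sets are called words in $\mathcal G$.*

These sets increase with $d$ and are finite when $\mathcal G$ is finite. Their union is closed under composition. A word is given by a formula, into which other mappings may be substituted.

By induction, words in nonexpansive mappings are nonexpansive, converge pointwise when their letters do, and satisfy
$$\|Wp-p\|\le d\sup_{G\in\mathcal G}\|Gp-p\|\qquad(W\in\mathcal W_d(\mathcal G)). \tag{3}$$
If $\mathcal G$ is a countable family of continuous mappings, the closure of $\{Wx:W\text{ a word in }\mathcal G\}$ is separable, convex and $\mathcal G$-invariant. We call it the set *generated* by $x$ and $\mathcal G$.

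The following is a form of Bruck's retraction theorem [17].

**Lemma 2.5** *Let $B$ be a nonempty separable bounded closed convex set in a space with the FPP, and let $V:B\to B$ be nonexpansive. Then some sequence of words in $V$ converges pointwise to a nonexpansive retraction of $B$ onto $F(V)$.*

*Proof.* Let $\{x_k\}$ list each point of a countable dense subset of $B$ infinitely often. The set generated by any point and $V$ meets $F(V)$. So we can choose words $W_k=W_k'W_{k-1}$, starting from $W_0=I$, with $\operatorname{dist}(W_kx_k,F(V))<1/k$. Words fix $F(V)$ pointwise, so $\|W_lx_k-W_kx_k\|\le2/k$ for $l\ge k$. Hence $W_k$ converges on a dense set, and so on $B$, with limits in $F(V)$. ∎

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and let $\tilde E$ be the corresponding ultrapower, with elements $[x_n]$; see [18]. It is finitely representable in $E$, and it is uniformly smooth if $E$ is. The set $\tilde C=\{[x_n]:x_n\in C\}$ is closed and convex, has diameter $D$, and contains $C$ as the constant sequences. For uniformly continuous $T$, define
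$$\tilde T[x_n]=[Tx_n],\qquad \tilde R[x_n]=[R_nx_n],\qquad K=F(\tilde R).$$
Call a representative $(w_n)\subset C$ *good* if $\lim_{\mathcal U}\|w_n-T^nw_n\|=0$.

**Lemma 2.6** *Let $T$ be uniformly continuous. A point $w\in\tilde C$ lies in $K$ if and only if it has a good representative $(w_n)$. In that case $\tilde Tw\in K$ and*
$$[S_{n+1}w_n]=[T^{n+1}w_n]=\tilde Tw .$$

*Proof.* By Lemma 2.3, if $[x_n]\in K$ then $(R_nx_n)$ is a good representative, and every point with a good representative lies in $K$. For good $(w_n)$, uniform continuity gives $\lim_{\mathcal U}\|Tw_n-T^{n+1}w_n\|=0$. This proves the displayed identity and shows that $(Tw_n)$ is good. ∎

The next lemma is a standard device in the study of resolvents; compare [19].

**Lemma 2.7** *Let $E$ be uniformly smooth, $\{x_n\}\subset C$, and $h(y)=\lim_{\mathcal U}\|x_n-y\|$. If $p_k\in C$ and $h(p_k)\to\inf_Ch$, then for every $c\in C$,*
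$$\limsup_k\ \lim_{n\to\mathcal U}\langle c-p_k,J(x_n-p_k)\rangle\le0 .$$

*Proof.* For $0<s\le1$, the inequality $\|v\|^2\ge\|w\|^2+2\langle v-w,Jw\rangle$ gives
$$2s\lim_{n\to\mathcal U}\langle c-p_k,J(x_n-p_k-s(c-p_k))\rangle\le h(p_k)^2-\inf_Ch^2 .$$
Let $k\to\infty$ and then $s\to0$, using the uniform continuity of $J$ on bounded sets. ∎

Finally, let $E$ be uniformly convex and smooth, and put $\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2$. On a nonempty closed convex set $H$, the function $\phi(\cdot,x)$ has a unique minimizer $\Pi_Hx$, the *generalized projection* of $x$. It satisfies [20]
$$\langle\Pi_Hx-z,\,Jx-J\Pi_Hx\rangle\ge0\qquad(z\in H). \tag{4}$$

## 3 Main results

**Theorem 3.1** (Demiclosedness principle) *Let $C$ be a nonempty bounded closed convex subset of a uniformly convex space, and let $T:C\to C$ be a continuous asymptotic pseudocontraction. Then*
$$F(T)=\bigcap_{m\ge1}M_m,\qquad M_m=\overline{\operatorname{co}}\{z\in C:\|z-T^mz\|\le1/m\}.$$
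*In particular, $F(T)$ is closed and convex. If $T$ is uniformly continuous, then $x_i\rightharpoonup z$ and $x_i-Tx_i\to0$ imply $Tz=z$.*

*Proof.* Let $\Lambda=\{z\in C:R_nz\to z\}$. By Lemmas 2.3 and 2.4, $\Lambda$ is convex and $F(T)\subset\bigcap_mM_m\subset\Lambda$.

By Lemma 2.3, $z\in\Lambda$ if and only if some sequence $z_n\to z$ in $C$ satisfies $T^nz_n\to z$. For such a sequence, $Tz_n\to Tz$ and $T^n(Tz_n)=T(T^nz_n)\to Tz$. Hence $T\Lambda\subset\Lambda$.

Let $z\in\Lambda$, $v=Tz-z$ and $w=z+\tau v$ with $0<\tau<1$. Then $w\in\Lambda$. Choose sequences $z_n$ and $w_n$ as above, so that $S_{n+1}w_n\to Tw$ and $S_{n+1}z_{n+1}\to z$. By (2),
$$\|w_n-z_{n+1}\|\le\big\|w_n-z_{n+1}+\tau\big((I-S_{n+1})w_n-(I-S_{n+1})z_{n+1}\big)\big\|.$$
Passing to the limit and dividing by $\tau$ gives $\|v\|\le\|v+w-Tw\|$. The right side tends to $0$ as $\tau\to0$. So $v=0$, and $\Lambda=F(T)$.

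In the last assertion, (1) shows that each $M_m$ contains $x_i$ for all large $i$. Since $M_m$ is weakly closed, it contains $z$. ∎

**Theorem 3.2** (Existence) *Let $C$ be a nonempty bounded closed convex subset of $E$, and let $T:C\to C$ be a uniformly continuous asymptotic pseudocontraction. Assume one of the following:*

*(A) $E$ has the super-FPP and the iterates of $T$ are uniformly equicontinuous;*

*(B) $E$ satisfies (U), for example, $E$ is uniformly convex or uniformly smooth.*

*Then $F(T)\neq\emptyset$. Moreover, for each $x\in C$ and $\gamma>0$ there is $q\in F(T)$ such that every sequence $\{p_i\}\subset C$ with $p_i-Tp_i\to0$ satisfies*
$$\limsup_i\big(\|q-p_i\|-\|x-p_i\|\big)\le\gamma . \tag{5}$$

*Proof.* In both cases $\tilde E$ has the FPP. Let $\omega$ be a modulus for $T$, common to all iterates in case (A). Define the nonexpansive mappings $Y_t[x_n]=[R_{n+1,t}x_n]$ on $\tilde C$. There are four steps.

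**Step 1.** *For each $\varepsilon>0$ there is $t\in(0,1/2]$ with the following property. Let $B\subset\tilde C$ be closed, convex and invariant under $\tilde T$ and $Y_t$, and let $Q$ be a nonexpansive retraction of $B$ onto $B\cap K$. Then every fixed point $z$ of $QY_t$ satisfies $\|z-\tilde Tz\|<\varepsilon$.*

In case (A), choose $t$ with $\omega(tD)<\varepsilon$. In case (B), first choose $\tau\in(0,1/2]$ with $\omega(\tau D)<\kappa\varepsilon/2$, and then $t$ with $tD\le\kappa\tau\varepsilon/4$.

Let $z=QY_tz$ and $r=\|z-\tilde Tz\|$. Both $z$ and $\tilde Tz$ lie in $B\cap K$. Take a good representative $(z_n)$, and put $y_n=R_{n+1,t}z_n$, $y=[y_n]$ and $s=[S_{n+1}y_n]$. Then
$$Qy=z,\qquad y=(1-t)z+ts,\qquad\|y-z\|\le tD .$$

In case (A), Lemma 2.6 gives $\|s-\tilde Tz\|=\lim_{\mathcal U}\|T^{n+1}y_n-T^{n+1}z_n\|\le\omega(tD)$. Therefore
$$r=\|Qy-Q\tilde Tz\|\le\|y-\tilde Tz\|\le(1-t)r+t\,\omega(tD),$$
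and $r<\varepsilon$.

In case (B), suppose $r\ge\varepsilon$, and let $w=Q((1-\tau)z+\tau\tilde Tz)\in K$. Then $\|w-z\|\le\tau r$ and $\|\tilde Tz-w\|\le(1-\tau)r$. The triangle inequality forces equality in both. Thus
$$\xi=\frac{w-z}{\tau r},\qquad\zeta=\frac{\tilde Tz-w}{(1-\tau)r}$$
are unit vectors with $\|\tau\xi+(1-\tau)\zeta\|=1$, whence $\|\xi+\zeta\|=2$.

Take a good representative $(w_n)$ of $w$. Since $w\ne y$, (2) gives, for $\mathcal U$-almost all $n$, unit functionals $f_n$ with
$$f_n(S_{n+1}w_n-S_{n+1}y_n)\le\|w_n-y_n\|=f_n(w_n-y_n).$$
They define a unit functional $f$ on $\tilde E$. By Lemma 2.6, $f(\tilde Tw-s)\le f(w-y)=\|w-y\|$. Also
$$f(y-z)=f(w-z)-\|w-y\|\le\|Qw-Qy\|-\|w-y\|\le0 .$$
Consequently,
$$f(\tilde Tw-w)\le f(s-y)=\tfrac{1-t}{t}f(y-z)\le0. \tag{6}$$

On the other hand, $f(w-z)\ge\|w-z\|-2tD$, so $f(\xi)\ge1-\kappa/2$. Applying (U) to $f_n$ and to unit representatives of $\xi$ and $\zeta$ gives $f(\zeta)\ge\kappa$. Hence
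$$f(\tilde Tw-w)\ge f(\tilde Tz-w)-\omega(\tau D)\ge\kappa\varepsilon/2-\omega(\tau D)>0,$$
which contradicts (6).

**Step 2.** *For all $\varepsilon>0$ and $d,m\ge1$, there are $\eta>0$ and a finite set $\mathcal A$ of nonexpansive self-mappings of $C$ such that:*

*(a) $\|Ap-p\|\le\varepsilon$ for all $A\in\mathcal A$ and $p\in F_\eta$;*

*(b) for each $x\in C$ and each set $\mathcal G$ of at most $m$ nonexpansive self-mappings of $C$, some $A\in\mathcal A$ satisfies $AWx\in F_\varepsilon$ for all $W\in\mathcal W_d(\mathcal G\cup\{A\})$.*

Take $t$ from Step 1. Choose integers $d_n\to\infty$ with $d_n(\delta_n+\delta_{n+1})\to0$, and let
$$\mathcal A^{(n)}=\mathcal W_{d_n}(\{R_n,R_{n+1,t}\}).$$
By (1), (3) and Lemma 2.3, for every large $n$ the set $\mathcal A^{(n)}$ satisfies (a), with some $\eta$ depending on $n$.

Suppose that (b) fails for all large $n$, with witnesses $x_n$ and $G_{1,n},\dots,G_{m,n}$ (add identities if necessary). Put $\tilde x=[x_n]$ and $\tilde G_i[v_n]=[G_{i,n}v_n]$. Let $B$ be generated by $\tilde x$ and $\tilde T,\tilde R,Y_t,\tilde G_1,\dots,\tilde G_m$.

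Lemma 2.5 applied to $\tilde R$ gives a retraction $Q$ of $B$ onto $B\cap K$. Applied to $QY_t$, it gives a retraction $P$ of $B$ onto $F(QY_t)$. By Step 1, $\|Pz-\tilde TPz\|<\varepsilon$ for all $z\in B$.

Every word in $QY_t$ is a pointwise limit of words in $\tilde R,Y_t$. Since $B$ is separable, a diagonal argument gives words $A_k$ in $\tilde R,Y_t$ with $A_k\to P$ pointwise on $B$. For each of the finitely many formulas $W$ defining $\mathcal W_d$ on $m+1$ letters,
$$A_kW(\tilde G_1,\dots,\tilde G_m,A_k)\tilde x\longrightarrow PW(\tilde G_1,\dots,\tilde G_m,P)\tilde x .$$
Fix $k$ so large that $\tilde T$ moves all the points on the left by less than $\varepsilon$. Substitute $R_n,R_{n+1,t}$ into the formula for $A_k$. For $\mathcal U$-almost all $n$, the resulting mapping belongs to $\mathcal A^{(n)}$ and satisfies (b) for the witnesses $x_n,G_{i,n}$. This contradiction proves Step 2.

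In particular, every $F_\eta$ is nonempty. For $x,y\in C$, define
$$\rho(y)=\lim_{\eta\downarrow0}\operatorname{dist}(y,F_\eta),\qquad e(y,x)=\lim_{\eta\downarrow0}\ \sup_{p\in F_\eta}\big(\|y-p\|-\|x-p\|\big).$$
Both limits are monotone, and both functions are 1-Lipschitz in $y$. By continuity of $T$, $\rho(y)=0$ implies $Ty=y$. The triangle inequality gives
$$e(z,x)\le e(z,y)+e(y,x),\qquad\|y-x\|\le2\rho(x)+e(y,x). \tag{7}$$

**Step 3.** *For each $x\in C$ and $\gamma>0$, there is $y\in C$ with $\rho(y)<\gamma$ and $e(y,x)<\gamma$.*

Suppose instead that $\rho(y)\ge\gamma$ whenever $e(y,x)<\gamma$. Fix an integer $n>1/\gamma$.

We construct numbers $\eta_l$ and finite sets $\mathcal A_l$ for $l=1,\dots,n$, in increasing order. Put $\mathcal B_l=\bigcup_{k<l}\mathcal A_k$. Choose $\eta_l\in(0,n^{-2}]$ so small that
$$\|Ap-p\|\le n^{-2}\qquad(A\in\mathcal B_l,\ p\in F_{\eta_l}), \tag{8}$$
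$$\operatorname{dist}(Wx,F_{\eta_l})\ge\rho(Wx)-1/n\qquad(W\in\mathcal W_n(\mathcal B_l)). \tag{9}$$
Property (a) of the earlier sets allows (8), and (9) involves only finitely many points. Then let $\mathcal A_l$ be given by Step 2 with $\varepsilon=\eta_l$, $d=n$ and $m=|\mathcal B_l|+n$.

Next choose $A_l\in\mathcal A_l$ in decreasing order, $l=n,\dots,1$, by applying (b) to $x$ and
$$\mathcal G=\mathcal B_l\cup\{A_{l+1},\dots,A_n\}.$$
The mappings $A_1,\dots,A_{l-1}$ are chosen later, but they belong to $\mathcal B_l$. Hence
$$A_lWx\in F_{\eta_l}\qquad\big(l\le n,\ W\in\mathcal W_n(\{A_1,\dots,A_n\})\big). \tag{10}$$
For these $W$, property (a) and (3) give $e(Wx,x)\le1/n<\gamma$, so $\rho(Wx)\ge\gamma$. Combining (10) with (8) and with (9), we obtain
$$\|A_kA_lWx-A_lWx\|\le n^{-2}\qquad\big(k<l\le n,\ W\in\mathcal W_n(\{A_1,\dots,A_n\})\big),$$
$$\|A_lWx-Wx\|\ge\gamma-1/n\qquad\big(l\le n,\ W\in\mathcal W_n(\{A_1,\dots,A_{l-1}\})\big).$$

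Now let $n$ vary. Write $A_{l,n}$ for $A_l$, and put $A_{l,n}=I$ where it has not been defined. Set $P_l[v_n]=[A_{l,n}v_n]$, and let $B\subset\tilde C$ be generated by $x$ and $P_1,P_2,\dots$. The last two estimates give
$$P_kP_lz=P_lz\quad(k<l),\qquad\liminf_{l\to\infty}\|P_lz-z\|\ge\gamma \tag{11}$$
whenever $z=Wx$ for a word $W$ in the $P_l$. By density and nonexpansiveness, (11) holds for all $z\in B$.

Put $\lambda_k=1/k!-1/(k+1)!$ for $k\ge1$. These numbers sum to $1$, so $\sum_k\lambda_kP_k$ is a nonexpansive self-mapping of $B$. It has a fixed point $z$, and
$$\|z-P_lz\|\le\sum_{k<l}\lambda_k\|P_kz-P_kP_lz\|+D\sum_{k>l}\lambda_k\le\Big(1-\frac1{l!}\Big)\|z-P_lz\|+\frac D{(l+1)!}.$$
Thus $\|z-P_lz\|\le D/(l+1)$, which contradicts (11).

**Step 4.** *Construction of $q$.*

Put $y_0=x$. By Step 3, choose $y_k$ for $k\ge1$ with $\rho(y_k)<2^{-k}\gamma$ and $e(y_k,y_{k-1})<2^{-k}\gamma$. By (7), $\sum_k\|y_{k+1}-y_k\|<\infty$. The limit $q$ satisfies $\rho(q)=0$ and $e(q,x)\le\gamma$. So $Tq=q$, and (5) holds. ∎

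**Remark 3.1** The use of $T^n$ and $T^{n+1}$ in an ultrapower goes back to [4, 5], where these iterates induce commuting nonexpansive mappings. Here only their resolvents are nonexpansive, and resolvents need not commute. Steps 1 to 3 deal with this difficulty. The series with rapidly decreasing weights in Step 3 is a device of Bruck [17]. Families of words in resolvents also appear in [21].

**Remark 3.2** By [14], case (A) applies in every uniformly nonsquare space. The recent preprint [21] proves that every reflexive Banach space has the FPP. With that result, case (A) applies in **every superreflexive space**. Nothing else in this article depends on [21]. Since nonexpansive mappings are among those considered, case (A) also shows that the super fixed point properties for nonexpansive mappings and for uniformly Lipschitzian asymptotic pseudocontractions are equivalent.

**Theorem 3.3** *Let $C$ be a nonempty bounded closed convex subset of a uniformly convex space $E$, and let $T:C\to C$ be an asymptotic pseudocontraction. Assume that $T$ is uniformly continuous, or that $T$ is continuous and $F(T)\ne\emptyset$. Let $x\in C$, let $0<t_n\to0$, and put*
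$$H_n=\overline{\operatorname{co}}\{z\in C:\|z-T^mz\|\le t_n\text{ for }1\le m\le n\}.$$

*(i) If $E$ is smooth, the sequence*
$$\begin{cases}x_0=x,\\ Z_n=\{z\in C:\langle x_n-z,Jx-Jx_n\rangle\ge0\},\\ x_{n+1}=\Pi_{H_n\cap Z_n}x\end{cases}$$
*is well defined and converges strongly to $\Pi_{F(T)}x$.*

*(ii) Without smoothness, the point of $H_n$ nearest to $x$ converges strongly to the point of $F(T)$ nearest to $x$.*

*If $T$ is uniformly continuous, both statements also hold with $H_n=\overline{\operatorname{co}}\,F_{t_n}$.*

*Proof.* We prove (i) in three steps.

**Step 1.** *The sequence is well defined.*

By Theorems 3.1 and 3.2, $F(T)$ is nonempty, closed and convex. It lies in every $H_n$ and in $Z_0=C$. If $F(T)\subset Z_n$, then $x_{n+1}$ exists, and (4) gives $F(T)\subset Z_{n+1}$. With $p=\Pi_{F(T)}x$, it follows that $\phi(x_{n+1},x)\le\phi(p,x)$ for all $n$.

**Step 2.** *Every weak cluster point is fixed.*

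For fixed $m$, we have $H_n\subset M_m$ for all large $n$. For the second choice of $H_n$, this follows from (1). So every weak cluster point of $\{x_n\}$ lies in $\bigcap_mM_m=F(T)$.

**Step 3.** *$x_n\to p$.*

Every subsequence has a further subsequence $x_{n_i}\rightharpoonup z\in F(T)$. Weak lower semicontinuity gives
$$\phi(p,x)\le\phi(z,x)\le\liminf_i\phi(x_{n_i},x)\le\limsup_i\phi(x_{n_i},x)\le\phi(p,x).$$
Hence $z=p$ and $\|x_{n_i}\|\to\|p\|$. Uniform convexity gives $x_{n_i}\to p$, which proves (i).

For (ii), repeat Steps 2 and 3 with $\|\cdot-x\|$ in place of $\phi(\cdot,x)$. ∎

The sets $H_n$ differ from those in [2] and depend on the values of $T$ throughout $C$. The next method avoids this.

Choose integers $N_n\to\infty$ with
$$\theta_n:=N_n(k_n+k_{n+1}-2)\to0,$$
and tolerances $0<\sigma_n\to0$. Consider only $n$ so large that $N_n\geq1$ and $\theta_n<1$. Fix $u\in C$. For integers $1\le a,b\le N_n$, put
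$$\Gamma_n^{a,b}z=z-u+a(z-T^{n+1}z)+b(z-T^nz).$$
Define $x_n$ by
$$\begin{cases}z_n^{a,b}\in C\text{ is any point with }\|\Gamma_n^{a,b}z_n^{a,b}\|\le\sigma_n,\\ x_n\text{ minimizes }\|z-Tz\|\text{ over the points }z=z_n^{a,b},\ 1\le a,b\le N_n.\end{cases} \tag{12}$$

**Theorem 3.4** *Let $C$ be a nonempty bounded closed convex subset of a uniformly smooth space, and let $T:C\to C$ be a uniformly continuous asymptotic pseudocontraction. Then each stage of (12) can be carried out with finitely many evaluations of $T$. Every sequence given by (12) converges strongly to the unique $q\in F(T)$ satisfying*
$$\langle q-u,J(q-p)\rangle\le0\qquad(p\in F(T)). \tag{13}$$

*Proof.* There are four steps.

**Step 1.** *Each $z_n^{a,b}$ can be found in finitely many operations.*

The mapping $V=(u+aT^{n+1}+bT^n)/(1+a+b)$ has a modulus $\omega_V$. It satisfies Lemma 2.2 with $\theta=(ak_{n+1}+bk_n)/(1+a+b)<1$. Let $v$ be its fixed point, and put
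$$v_1=u,\qquad v_{j+1}=(1-\alpha_j)v_j+\alpha_jVv_j,\qquad\alpha_j=1/(j+1).$$
We have $\|Vv_j-Vv_{j+1}\|\le\omega_V(\alpha_jD)$. Pairing the recursion with $J(v_{j+1}-v)$ therefore gives
$$(1-\alpha_j\theta)\|v_{j+1}-v\|\le(1-\alpha_j)\|v_j-v\|+\alpha_j\omega_V(\alpha_jD).$$
With $\beta_j=\alpha_j(1-\theta)/(1-\alpha_j\theta)$, this reads
$$\|v_{j+1}-v\|\le(1-\beta_j)\|v_j-v\|+\beta_j\,\frac{\omega_V(\alpha_jD)}{1-\theta}.$$
Since $\sum\beta_j=\infty$ and $\omega_V(\alpha_jD)\to0$, we get $v_j\to v$. As $\Gamma_n^{a,b}=(1+a+b)(I-V)$, some $v_j$ passes the test in (12).

**Step 2.** *For all $w\in C$,*
$$(1-\theta_n)\|z_n^{a,b}-w\|^2\le\sigma_nD+\langle\Gamma_n^{a,b}w,J(w-z_n^{a,b})\rangle. \tag{14}$$

Indeed, $J$ is single valued, so Definition 2.1 gives
$$\langle\Gamma_n^{a,b}z-\Gamma_n^{a,b}w,J(z-w)\rangle\ge(1-\theta_n)\|z-w\|^2.$$
Take $z=z_n^{a,b}$.

**Step 3.** *$\|x_n-Tx_n\|\to0$.*

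Otherwise there are $\varepsilon>0$ and a free ultrafilter $\mathcal U$ with $\lim_{\mathcal U}\|x_n-Tx_n\|\ge\varepsilon$. Fix an integer $a>D/\varepsilon$, and put $z^b=[z_n^{a,b}]\in\tilde C$ for $b\ge1$. By (12) and Lemma 2.3,
$$\|z^b-\tilde Tz^b\|\ge\varepsilon,\qquad\|z^b-\tilde Rz^b\|\le(1+a)D/b .$$
The duality mapping of the smooth space $\tilde E$ is given by $J[v_n]=[Jv_n]$. Applying (14) to good representatives and using Lemma 2.6, we obtain
$$\|z^b-w\|^2\le\langle w-u+a(w-\tilde Tw),J(w-z^b)\rangle\qquad(w\in K). \tag{15}$$

Let $g(y)=\lim_{b\to\mathcal U}\|z^b-y\|$ on $\tilde C$. Then $g(\tilde Ry)\le g(y)$. Since $\tilde E$ is reflexive, the minimizers of $g$ form a nonempty closed convex $\tilde R$-invariant set. By Lemma 2.1, this set contains a point $z\in K$.

Put $c=(u+a\tilde Tz)/(1+a)\in\tilde C$. Then (15) with $w=z$, together with Lemma 2.7 in $\tilde E$, gives
$$g(z)^2\le(1+a)\lim_{b\to\mathcal U}\langle c-z,J(z^b-z)\rangle\le0 .$$
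So $z^b\to z$ along $\mathcal U$. Hence $v=\tilde Tz-z$ satisfies $\|v\|\ge\varepsilon$, and (15) yields
$$\langle w-u+a(w-\tilde Tw),J(w-z)\rangle\ge0\qquad(w\in K). \tag{16}$$

Let $B$ be generated by $z$ and $\tilde R,\tilde T$. Lemma 2.5 gives a nonexpansive retraction $Q$ of $B$ onto $B\cap K$. For $0<\tau<1$, put $w_\tau=Q(z+\tau v)$. Since $Q$ fixes $z$ and $\tilde Tz$,
$$\|w_\tau-z\|\le\tau\|v\|,\qquad\|\tilde Tz-w_\tau\|\le(1-\tau)\|v\|.$$
These two vectors sum to $v$, so $\langle w_\tau-z,Jv\rangle=\tau\|v\|^2$. Smoothness then gives $J(w_\tau-z)=\tau Jv$.

Put $w=w_\tau$ in (16), divide by $\tau$, and let $\tau\to0$. The result is $\langle z-u-av,Jv\rangle\ge0$. Thus $a\|v\|\le D$, contrary to the choice of $a$.

**Step 4.** *Strong convergence.*

For $p\in F(T)$, (14) becomes
$$(1-\theta_n)\|x_n-p\|^2\le\sigma_nD+\langle u-p,J(x_n-p)\rangle. \tag{17}$$
Let $\mathcal U$ be any free ultrafilter, and put $h(y)=\lim_{\mathcal U}\|x_n-y\|$. By Step 3 and (5), there are $p_k\in F(T)$ with $h(p_k)\to\inf_Ch$. Lemma 2.7 and (17) give $h(p_k)\to0$.

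Since $\|p_k-p_l\|\le h(p_k)+h(p_l)$, the points $p_k$ converge to some $q\in F(T)$ with $h(q)=0$. Taking the limit along $\mathcal U$ in (17) gives $\|q-p\|^2\le\langle u-p,J(q-p)\rangle$, which is (13).

If $q$ and $q'$ both satisfy (13), adding the two inequalities gives $\|q-q'\|^2\le0$. So $\{x_n\}$ has the same norm limit along every free ultrafilter, and $x_n\to q$. ∎

**Remark 3.3** Inequality (13) characterizes the sunny nonexpansive retraction onto $F(T)$. In a Hilbert space, $q$ is the metric projection of $u$, as in [1]. In other spaces it need not be the generalized projection.

**Remark 3.4** By Theorem 3.2, the assumption $F(T)\ne\emptyset$ can be deleted from the convergence theorems of [1, 2] without changing their algorithms.

Our class of mappings is also strictly larger. On $[-1,1]$, let $Tx=\sqrt{-x}$ for $x<0$ and $Tx=x$ for $x\ge0$. Then $T^n=T$ and $I-T$ is nondecreasing, so all our theorems apply. However, $T$ is neither convex, Lipschitzian nor asymptotically nonexpansive.

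We do not know whether continuity alone suffices in Theorem 3.2. We also do not treat the classes with an additive error term studied in [5, 7].
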